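# Correlation Clustering with Penalties: Approximation Below Ratio 3

Claude

*Autonomous unpublished manuscript*

## Abstract

We study correlation clustering on a complete graph with edges marked "+" or "−", where each node may be discarded at a given nonnegative penalty. Aboud gave a 9-approximation for this problem. We give a randomized polynomial-time algorithm with expected ratio 2.93. The linear program behind the earlier algorithm has integrality gap 3, so we use a stronger one that also records which pairs of nodes are discarded together.

For the weighted version under probability constraints, we give a deterministic 3-approximation, improving the earlier ratio of 17. This algorithm allows nonnegative submodular penalties, given by a value oracle. For such penalties the ratio 3 is optimal under the Unique Games Conjecture. For additive penalties the conjecture gives a lower bound of 2, and we do not close the gap between 2 and 2.93.

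## Notation and Abbreviations

| Symbol | Meaning |
|---|---|
| $V$ | The set of nodes. |
| $E_+, E_-$ | The positive and the negative pairs of nodes. |
| $T$ | The inconsistent triangles: triples with exactly two positive pairs. |
| $U$ | The set of outliers. |
| $p(S)$ | For a vector $p$ on nodes, its sum over $S$. |
| $y(S)$ | For a vector $y$ on pairs, its sum over the pairs inside $S$. |
| UGC | Unique Games Conjecture. |

## 1 Introduction

A few noisy points can make an otherwise well-clustered data set expensive to partition. The prize collecting model deals with this by putting a price on each point and letting the algorithm leave out any point whose price it pays. We consider this model for the correlation clustering objective of Bansal, Blum and Chawla [7].

An instance of PRIZE COLLECTING CORRELATION CLUSTERING consists of a node set $V$, a partition of its pairs into $E_+$ and $E_-$, and penalties $c(v)\ge0$. A solution is an outlier set $U\subseteq V$ and a partition of $V\setminus U$ into any number of clusters. A *disagreement* is a positive pair whose ends lie in different clusters, or a negative pair whose ends lie in the same cluster. The cost is $c(U)$ plus the number of disagreements. As in the relaxation and analysis of [1], pairs that meet $U$ cost nothing.

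### 1.1 Previous Results

Without penalties, Ailon, Charikar and Newman [4] obtained ratio 3 by *pivoting*: choose a random node, cluster it with its positive neighbors, and recurse on the rest. LP-guided pivoting gives 2.5 [4] and 2.06 [10]. The cluster LP gives $1.485+\varepsilon$ [8], and a recent preprint goes slightly below $4/3$ [6].

Penalties were introduced into this problem in Aboud's thesis [1], supervised by Rabani. Its algorithm selects outliers by the primal-dual schema and then pivots. It has ratio 9, and ratio 17 in the weighted case with probability constraints. Devvrit, Krishnaswamy and Rajaraman [11] bound the number of outliers instead of pricing them. Their bicriteria algorithm loses a factor of 6 in both outliers and disagreements.

When all penalties are at most 1, it never helps to keep a disagreement, and the problem becomes cluster vertex deletion. Aprile, Drescher, Fiorini and Huynh [5] gave a 2-approximation for that case. To our knowledge, no ratio of 3 or less was known for general penalties.

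### 1.2 Our Results

Our main result is a randomized 2.93-approximation (Theorem 8). We also give a deterministic 3-approximation under probability constraints, with submodular penalties (Theorem 9). In the unweighted additive case, the latter rounds the linear program of [1] and matches its integrality gap.

Two obstacles stand in the way of a ratio below 3. The first is that plain pivoting already loses a factor of 3, which we avoid by biasing the pivot rule. The second is that the relaxation can cover an inconsistent triangle by discarding each of its nodes to the extent $1/3$. A ratio below 3 requires keeping such nodes with positive probability, while the relaxation pays nothing for disagreements among them.

For the second obstacle we run a preliminary pivoting process on these nodes. It forms groups and gives each node a list of at most two groups to avoid. The positive edges between groups that the lists miss, and the negative pairs inside groups, are charged to the relaxation. A random choice of groups then keeps each such node with probability $4/27$.

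The accounting by triples is from [4, 10], and pivoting guided by a cover of the inconsistent triangles appears in [9, 2]. Our extra variables are products in the style of Sherali and Adams [16]. That hierarchy is applied to cluster vertex deletion in [5], where classes of twins play a role similar to our groups.

Section 2 describes the algorithm and Section 3 analyzes it. Section 4 treats weights, submodular penalties and budgets. Section 5 gives lower bounds.

## 2 The Algorithm

We use the following linear program. The variable $p_v$ says that $v$ is an outlier, $y_e$ that $e$ is a disagreement, and $m_e$ that both ends of $e$ are outliers.

$$
\begin{aligned}
z^*=\min\quad & y(V)+\sum_{v\in V}c(v)p_v\\
\text{subject to}\quad & y(t)+p(t)-m_e-m_f\ge1 && \forall t\in T,\ \forall \text{ distinct pairs } e,f\subset t, &&(1)\\
& p(S)-m(S)\le1 && \forall S\subseteq V,\ |S|=4, &&(2)\\
& y,p,m\ge0.
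\end{aligned}
$$

Deleting (2) and the variables $m$ gives the relaxation of [1]. Fix the constants

$$\delta=0.07,\qquad \alpha=3-\delta,\qquad g=\frac{1-5\delta}{6}=\frac{13}{120},\qquad \eta=\frac4{27}.$$

**Phase 0.** Solve the linear program and discard every node with $\alpha p_v\ge1$. On the set $V'$ of remaining nodes, put

$$q_v=1-\alpha p_v,\qquad b_e=\alpha y_e,\qquad W=\{v\in V':q_v<\delta\}.$$

The algorithm will cluster each $v\in V'$ with probability exactly $q_v$. A pair $uv\subseteq W$ is *linked* if

$$\kappa_{uv}:=\alpha m_{uv}+q_u+q_v-\delta\ \ge\ g.$$

A positive pair inside $W$ is a *strong edge* if it is linked, and a *weak edge* otherwise.

**Phase I.** This phase thins out $W$.

1. Set $R\leftarrow W$ and $L(v)\leftarrow\emptyset$ for all $v\in W$. All weak edges start *open*.
2. While $R\ne\emptyset$, choose a pivot $s\in R$ uniformly and perform the following round.
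   - Let the *group* $C_s$ consist of $s$ and its strong neighbors in $R$. Let $D_s$ be the set of nodes of $R$ joined to $s$ by an open weak edge.
   - *Mark* every negative pair inside $C_s$, and every positive pair between $C_s$ and $R\setminus(C_s\cup D_s)$.
   - For each $v\in D_s$, add $s$ to $L(v)$. Also *close* each open weak edge $vx$ with $x\in R\setminus\{s\}$ for which $sx$ is a linked negative pair.
   - Remove $C_s$ from $R$.
3. Make each group *active* independently with probability $1/3$.
4. If the group of $v$ is active and no group $C_s$ with $s\in L(v)$ is active, *keep* $v$ with probability $(2/3)^{2-|L(v)|}$, using a fresh coin. Discard all nodes of $W$ that are not kept.

Lemma 3 shows that $|L(v)|\le2$, so step 4 is well defined.

**Phase II.** Let $B$ consist of $V'\setminus W$ and the kept nodes. Give each pair $e\subseteq B$ a *budget*

$$
\beta_e=\begin{cases}
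b_e & e\cap W=\emptyset,\\
4.3\,b_e+0.075\cdot\mathbf 1[e\text{ is marked}] & e\cap W\ne\emptyset.
\end{cases}
$$

Its *flip probability* is

$$
\varphi_e=\begin{cases}
1/2 & e\in E_+\text{ and }\beta_e\ge1,\\
1/4 & e\in E_-\text{ and }\beta_e\ge1/2,\\
0&\text{otherwise.}
\end{cases}
$$

5. While $B$ has unclustered nodes, choose one of them, $s$, uniformly and start a cluster. Every other unclustered node $u\in B$ joins it independently, with probability $1-\varphi_{su}$ if $su\in E_+$ and $\varphi_{su}$ if $su\in E_-$.
6. Put $Q_v=q_v/\eta$ for $v\in B\cap W$ and $Q_v=q_v$ for $v\in B\setminus W$. Discard each $v\in B$ independently with probability $1-Q_v$, and output what remains of the clusters.

Step 6 is well defined because $\delta/\eta=0.4725$. The algorithm runs in polynomial time.

## 3 Analysis

We begin with the linear program.

**Lemma 1.** *The value $z^*$ is at most the optimum cost $z_{\rm opt}$.*

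*Proof.* Give $y,p,m$ their intended $\{0,1\}$ values for an optimal solution. The objective equals $z_{\rm opt}$. If $t\in T$ has no outlier, one of its pairs is a disagreement, so (1) holds. If it has $j\ge1$ outliers, then $p(t)=j$ and $m_e+m_f\le j-1$. For a set $S$ with $j$ outliers, (2) reads $j-\binom j2\le1$. □

**Lemma 2.**

*(a) Every inconsistent triangle $t\subseteq V'$ has $b(t)\ge q(t)-\delta$.*

*(b) An inconsistent triangle $t\subseteq W$ has $b(t)\ge g$ if it contains a linked pair, and $b(t)\ge2g$ if it contains two.*

*(c) Any four nodes of $W$ contain a linked pair.*

*Proof.* Multiplying (1) by $\alpha$ gives

$$b(t)\ge q(t)-\delta+\alpha m_e+\alpha m_f,$$

which proves (a). For $t=\{u,v,x\}\subseteq W$ it gives $b(t)\ge\kappa_{uv}$. It also gives

$$b(t)\ge\kappa_{uv}+\kappa_{ux}+\delta-q_u\ge\kappa_{uv}+\kappa_{ux}.$$

This proves (b).

For four nodes $S\subseteq W$, constraint (2) gives $\alpha m(S)\ge1+\delta-q(S)$. Hence

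$$\kappa(S)=\alpha m(S)+3q(S)-6\delta\ge1-5\delta=6g,$$

and one of the six pairs is linked. □

The next three lemmas concern Phase I.

**Lemma 3.** *Every list $L(v)$ has at most two nodes.*

*Proof.* Let $s,x\in L(v)$, where $s$ was a pivot before $x$. In the round of $s$, the node $x$ was in $R\setminus C_s$, so $sx$ is not a strong edge. The weak edge $vx$ was still open in the round of $x$, so $sx$ is not a linked negative pair. Thus $sx$ is not linked.

The pairs between $v$ and its list are weak edges, so they are not linked either. A list of three nodes would therefore contradict Lemma 2(c). □

Give weight 3 to each marked negative pair and weight 1 to each marked positive pair. Let $X$ be the total weight.

**Lemma 4.** $\mathrm E[X]\le 97\,b(W)$.

*Proof.* Fix the state at the start of a round. For each $x\in R$, let $C_x$ be the group that $x$ would form as the pivot. Note that $u\in C_x$ if and only if $x\in C_u$. A pair inside $R$ *leaves* in this round if the chosen group meets it.

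Consider three families of inconsistent triangles inside $R$:

- $T_1$: both positive pairs are strong edges.
- $T_2$: one positive pair is a strong edge and the other is an open weak edge.
- $T_3$: both positive pairs are open weak edges, and the negative pair is linked.

*Counting marks.* We sum the weight of the new marks over all choices of the pivot $s$. A marked negative pair forms a triangle of $T_1$ with $s$. Now take a marked positive pair $uv$ with $u\in C_s$ and $v\notin C_s\cup D_s$. The pair $sv$ is neither strong nor open, so one of the following holds.

1. The pair $sv$ is negative and $uv$ is strong or open. Then $\{s,u,v\}\in T_1\cup T_2$.
2. The pair $sv$ is negative and $uv$ is closed. We assign the mark to $uv$.
3. The pair $sv$ is a closed edge. We assign the mark to $sv$.

Over its three pivots, a triangle of $T_1$ accounts for weight $3+1+1=5$. A triangle of $T_2$ accounts for weight 1.

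Consider a closed edge $xv\subseteq R$. Each $u\in C_x$ accounts for one mark assigned to it. If $uv$ is negative, this is case 2 with pivot $u$. If $uv$ is positive, it is case 3 with pivot $x$. The same holds with $x$ and $v$ exchanged, and there are no other assignments. So $xv$ receives at most

$$|C_x|+|C_v|\le2|C_x\cup C_v|$$

marks in total. Exactly $|C_x\cup C_v|$ choices of pivot make $xv$ leave. Hence the expected number of marks assigned to it in this round is at most twice the probability that it leaves.

Each edge leaves once. Over the whole process, the expected number of assigned marks is therefore at most twice the expected number of edges ever closed.

An edge is closed only when it forms a triangle of $T_3$ with the pivot, and each such triangle closes an edge for two of its three pivots. So a round closes at most $2|T_3|/|R|$ edges in expectation. Altogether,

$$\mathrm E[X]\le \mathrm E\left[\sum_{\text{rounds}}\frac{5|T_1|+|T_2|+4|T_3|}{|R|}\right].\tag{3}$$

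*Charging to pairs.* Put $\lambda_1=5/2$, $\lambda_2=1$ and $\lambda_3=4$. Whenever a pair $e$ forms a triangle of $T_i$ with the chosen pivot, charge $\lambda_i b_e/g$ to $e$. By Lemma 2(b), the expected charge in a round is

$$\frac1{|R|}\sum_{i=1}^3\sum_{t\in T_i}\frac{\lambda_i b(t)}g\ \ge\ \frac{5|T_1|+|T_2|+4|T_3|}{|R|}.$$

It remains to bound the sum of the coefficients $\lambda_i$ charged to a single pair.

- **A strong edge** leaves when it is charged through $T_1$. When it is charged through $T_2$, the list of one of its ends grows, which happens at most four times by Lemma 3. The sum is at most $5/2+4$.
- **A weak edge** is charged only while open. It leaves when charged through $T_2$ and is closed when charged through $T_3$. The sum is at most 4.
- **A negative pair** leaves when charged through $T_1$ or $T_2$. When it is charged through $T_3$, the lists of both ends grow, which happens at most twice. The sum is at most $5/2+8$.

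By (3), $\mathrm E[X]\le10.5\,b(W)/g\le97\,b(W)$. □

**Lemma 5.**

*(a) Each node of $W$ is kept with probability $\eta$.*

*(b) Every inconsistent triangle of kept nodes contains a marked pair.*

*(c) The expected number of marked pairs with both ends kept is at most $4.8\,b(W)$.*

*Proof.* Condition on the outcome of step 2. The group of $v$ and the groups on its list are distinct. So $v$ is kept with probability

$$\tfrac13\left(\tfrac23\right)^{|L(v)|}\left(\tfrac23\right)^{2-|L(v)|}=\eta.$$

For (b), the partition into groups disagrees with some pair of the triangle. If this pair is negative, it lies inside a group and is marked. Otherwise it is a positive pair $uv$, where $u\in C_s$ and $v$ is in a later group. Since $u$ is kept, $C_s$ is active. Since $v$ is kept, $s\notin L(v)$. Thus $v\notin D_s$, and $uv$ was marked.

For (c), both ends of any pair are kept with probability at most $\eta$. The ends $u,v$ of a marked positive pair lie in different groups. If the pivot of the group of $v$ is in $L(u)$, they are never both kept. Otherwise, the event that $u$ is kept is independent of the activity of that group, so both are kept with probability at most $\eta/3$.

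The conditional expectation in (c) is therefore at most $\eta X/3$. Lemma 4 and the bound $97\eta/3<4.8$ finish the proof. □

We turn to Phase II. Put $P_{uv}=Q_uQ_v\le1$, the probability that both ends of $uv\subseteq B$ survive step 6.

**Lemma 6.** *Every inconsistent triangle $t\subseteq B$ has $\beta(t)\ge\min\{P(t),5/2\}$.*

*Proof.* Write $\sigma=q(t)$ and $d=\delta/\eta=0.4725$. We use Lemma 2(a) in each of four cases.

*Case 1: $t$ has no node in $W$.* Then $\beta(t)\ge\sigma-\delta$, $P(t)\le\sigma^2/3$ and $\sigma\ge0.21$. If $\sigma\ge2.57$, then $\beta(t)\ge5/2$. Otherwise we use that the concave function $\sigma-\delta-\sigma^2/3$ is positive at both $0.21$ and $2.57$.

*Case 2: $t$ has one node $u$ in $W$, and other nodes $v,x$.* Since $\beta\ge b$, it suffices to prove

$$q_u+q_v+q_x-\delta\ge q_vq_x+(q_v+q_x)q_u/\eta.$$

Both sides are affine in $q_u\in[0,\delta]$. At $q_u=0$, use $q_v\ge\delta$ and $q_x\ge q_vq_x$. At $q_u=\delta$, use $d\le1/2$ and $q_vq_x\le(q_v+q_x)/2$.

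*Case 3: $t$ has two nodes $u,v$ in $W$, and a third node $x$.* All three pairs meet $W$, so it suffices to prove

$$4.3(q_u+q_v+q_x-\delta)\ge q_uq_v/\eta^2+q_x(q_u+q_v)/\eta.$$

Both sides are affine in each of $q_u,q_v\in[0,\delta]$. At the corners $(0,0)$, $(\delta,0)$ and $(\delta,\delta)$, the inequality becomes, respectively,

$$4.3(q_x-\delta)\ge0,\qquad 4.3q_x\ge dq_x,\qquad 4.3q_x+0.301\ge2dq_x+d^2.$$

All three hold, and the fourth corner is symmetric to the second.

*Case 4: $t\subseteq W$.* By Lemma 5(b), $\beta(t)\ge0.075+4.3\max\{\sigma-\delta,0\}$. Since $\sigma\le3\delta$,

$$P(t)\le\frac{\sigma^2}{3\eta^2}\le\frac{\delta^2}{3\eta^2}+\frac{4\delta}{3\eta^2}\max\{\sigma-\delta,0\}.$$

Here $\delta^2/(3\eta^2)<0.075$ and $4\delta/(3\eta^2)=4.2525<4.3$. □

**Lemma 7.** *Given the outcome of Phase I, the expected number of disagreements in the output is at most $\beta(B)$.*

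*Proof.* In a round of step 5, a pair of unclustered nodes *leaves* if the new cluster meets it. Its *surplus* in that round is $\beta_e$ if it leaves as an agreement, $\beta_e-P_e$ if it leaves as a disagreement, and 0 if it stays. Every pair leaves once. It therefore suffices to show that each round has nonnegative expected total surplus.

We always have $\beta_e\ge2\varphi_e$. A pair containing the pivot has expected surplus $\beta_e-\varphi_eP_e\ge0$.

For a triple $t$ of unclustered nodes, let $\Delta(t)$ be the sum, over its three choices of pivot, of the expected surplus of the opposite pair. Since the pivot is uniform, it remains to prove $\Delta(t)\ge0$.

Suppose the ends of a pair join the cluster with probabilities $a$ and $a'$. The pair leaves with probability $a+a'-aa'$. It becomes a disagreement with probability $a+a'-2aa'$ if it is positive, and $aa'$ if it is negative.

Number the pairs of $t$ as 1, 2, 3. Put $A=\varphi_1\varphi_2+\varphi_1\varphi_3+\varphi_2\varphi_3$ and $\Pi=\varphi_1\varphi_2\varphi_3$, so that $A\ge3\Pi$. When $t$ is consistent, substituting $\beta_i\ge2\varphi_i$ and $P_i\le1$ gives the following nonnegative bounds.

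| Signs of pairs 1, 2, 3 | Lower bound on $\Delta(t)$ |
|---|---|
| $+,+,+$ | $2A-6\Pi$ |
| $+,-,-$ | $A+\varphi_2\varphi_3+2\Pi$ |
| $-,-,-$ | $3A-6\Pi$ |

Now let pairs 1 and 2 be positive and pair 3 be negative. Then

$$
\begin{aligned}
\Delta(t)={}&(\beta_1-P_1)(1-\varphi_2)+(\beta_2-P_2)(1-\varphi_1)\\
&+\beta_3(1-\varphi_1\varphi_2)-P_3(1-\varphi_1)(1-\varphi_2)\\
&+\varphi_3\big[\beta_1\varphi_2+P_1(1-2\varphi_2)+\beta_2\varphi_1+P_2(1-2\varphi_1)\big].
\end{aligned}
$$

The last line is nonnegative. By Lemma 6, either $\beta(t)\ge P(t)$ or $\beta(t)\ge5/2$. Up to symmetry there are three cases.

*Case 1: $\varphi_1=\varphi_2=0$.* Here $\Delta(t)=\beta(t)-P(t)+\varphi_3(P_1+P_2)$, which is nonnegative if $\beta(t)\ge P(t)$. If $\beta(t)\ge5/2$, then $\beta_1,\beta_2<1$ forces $\beta_3>1/2$. Hence $\varphi_3=1/4$, and

$$\Delta(t)\ge\tfrac52-P_3-\tfrac34(P_1+P_2)\ge0.$$

*Case 2: $\varphi_1=1/2$ and $\varphi_2=0$.* Here

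$$2\Delta(t)\ge[\beta(t)-P(t)]+[\beta_1+\beta_3-P_1].$$

The second bracket is nonnegative because $\beta_1\ge1$, which settles the alternative $\beta(t)\ge P(t)$. If $\beta(t)\ge5/2$, the first bracket is at least $-1/2$. The second is then at least $1/2$, because $\beta_2<1$.

*Case 3: $\varphi_1=\varphi_2=1/2$.* Here $2\Delta(t)\ge\beta(t)-P_1-P_2-P_3/2$, which is nonnegative under either alternative. □

**Theorem 8.** *For every complete signed graph with nonnegative node penalties, the algorithm returns a solution of expected cost at most $2.93\,z^*\le2.93\,z_{\rm opt}$.*

*Proof.* By Lemma 5(a) and step 6, a node $v\in V'$ is discarded with probability $1-q_v=\alpha p_v$. A node outside $V'$ has $\alpha p_v\ge1$. So the expected penalty is at most $\alpha\sum_vc(v)p_v$.

A pair that meets $W$ lies inside $B$ with probability at most $\eta$, and $4.3\eta<0.64$. By Lemma 5(c), the marks add at most $0.075\cdot4.8\,b(W)=0.36\,b(W)$ to the expected budget. Every other pair has budget $b_e$. Thus

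$$\mathrm E[\beta(B)]\le b(V')\le\alpha\,y(V).$$

Lemmas 7 and 1 complete the proof. □

## 4 The Weighted Case

Each pair $e$ now has weights $w_e^+,w_e^-\ge0$ satisfying the *probability constraint* $w_e^++w_e^-=1$. If neither end is an outlier, the pair costs $w_e^+$ when its ends are separated and $w_e^-$ when they are together. We also let the penalty $c(U)$ be any nonnegative submodular function with $c(\emptyset)=0$, given by a value oracle.

Let $\hat c(p)=\int_0^1c(\{v:p_v\ge\theta\})\,d\theta$ be the Lovász extension of $c$. Consider the program

$$
\begin{aligned}
h^*=\min\quad&\hat c(p)+\sum_e\left(w_e^+y_e^++w_e^-y_e^-\right)\\
\text{subject to}\quad&y^+_{uv}+y^+_{vx}+y^-_{ux}+p_u+p_v+p_x\ge1&&\forall\text{ distinct }u,v,x,&&(4)\\
&y^+_{uv}+y^-_{uv}+p_u+p_v\ge1&&\forall\text{ distinct }u,v,&&(5)\\
&0\le y^+,y^-,p\le1.
\end{aligned}
$$

This is a relaxation: let $p$ indicate the outliers, and let $y^+$ and $y^-$ indicate the pairs of non-outliers that are separated and together, respectively. The function $\hat c$ is convex and has a polynomial-time subgradient oracle, so the ellipsoid method solves the program in polynomial time [13]. For $\{0,1\}$ weights and additive penalties, $h^*$ equals the value of the relaxation of [1], since the variables of zero weight can be set to 1.

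**Theorem 9.** *Under probability constraints and the above assumptions on $c$, a solution of cost at most $3h^*$ can be found in deterministic polynomial time.*

*Proof.* Redefine $V'=\{v:p_v<1/3\}$, and on $V'$ put

$$q_v=1-3p_v,\qquad P_{uv}=\min\{q_u,q_v\},\qquad b_e=3(w_e^+y_e^++w_e^-y_e^-).$$

For a clustering of $V'$, let $\ell_e\in\{w_e^+,w_e^-\}$ be the cost of the pair $e$. We first find a clustering with

$$\sum_{e\subseteq V'}P_e\ell_e\le b(V').\tag{6}$$

In each round, choose a uniform pivot $s$ and let each remaining node $u$ join it independently with probability $w^+_{su}$. A pair that leaves has surplus $b_e-P_e\ell_e$. As in Lemma 7, we check pairs containing the pivot and then triples.

A pair $e=su$ has $\mathrm E[\ell_e]=2w_e^+w_e^-\le2\min\{w_e^+,w_e^-\}$. By (5),

$$b_e\ge\min\{w_e^+,w_e^-\}(1+q_s+q_u)\ge P_e\,\mathrm E[\ell_e].$$

For a triple $t$, give its pairs independent signs, with $e$ positive with probability $w_e^+$. For each pivot in $t$, the two signs at the pivot are distributed like the decisions to join. The sign of the opposite pair $e$ is independent of them. Averaging over this last sign turns $3y_e^{\rm sign}$ into $b_e$, and turns the indicator of a disagreement into $\ell_e$.

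It therefore suffices to check plain pivoting for fixed signs, with budgets $3y_e^{\rm sign}$. Consistent signs cause no disagreement. For inconsistent signs, each pivot makes the opposite pair leave as a disagreement. By (4), the total surplus is then at least

$$3(1-p(t))-P(t)=q(t)-P(t)\ge0,$$

where we used $P_{uv}\le(q_u+q_v)/2$.

So each round has nonnegative expected surplus. The surplus is a quadratic polynomial in the decisions to join. Trying all pivots and applying conditional expectations gives a cluster with nonnegative surplus deterministically, in the spirit of [17]. This proves (6).

Now apply the threshold rounding used for submodular covering [14]. Choose $\theta$ uniformly in $(0,1/3]$ and discard $U=\{v:p_v\ge\theta\}$. Since $c\ge0$, we have $\mathrm E[c(U)]\le3\hat c(p)$. Both ends of a pair $e\subseteq V'$ remain with probability $P_e$, so (6) bounds the expected total cost by $3h^*$. There are at most $|V|+1$ possible sets $U$, and we output the best. □

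The same clustering gives a bicriteria result for the budget version, which is posed as an open problem in [1].

**Corollary 10.** *Assume probability constraints and additive nonnegative penalties. Let $z_K$ be the least clustering cost among solutions with $c(U)\le K$. One can find in polynomial time a solution with clustering cost at most $3z_K$ and $c(U)\le4K$. For unit penalties and integer $K$, one can ensure $|U|\le3K$.*

*Proof.* Discard the nodes of penalty zero. In the relaxation, remove $\hat c$ from the objective, add the constraint $\sum_vc(v)p_v\le K$, and set $p_v=0$ whenever $c(v)>K$. Put $q_v=0$ outside $V'$. The clustering in (6) satisfies

$$\sum_{uv\subseteq V'}\ell_{uv}q_uq_v\le3z_K,\qquad\sum_vc(v)(1-q_v)\le3K.$$

Apply pipage rounding [3]. For two fractional coordinates $q_u,q_v$, moving in the direction $(1/c(u),-1/c(v))$ preserves the second sum, and the first sum is concave along this line. So we can make one coordinate integral without increasing either sum.

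Repeat until at most one coordinate is fractional, and discard all nodes with $q_v<1$. The fractional node has penalty at most $K$. For unit penalties, $|U|=\lceil\sum_v(1-q_v)\rceil\le3K$. □

## 5 Lower Bounds

We use the theorem of Khot and Regev [15]: under the UGC, for all fixed $k\ge2$ and $\varepsilon>0$, it is NP-hard to approximate vertex cover in $k$-uniform hypergraphs within $k-\varepsilon$. Parts (a) and (b) below follow from standard constructions for cluster vertex deletion (see [5]).

**Proposition 11.** *For unweighted complete signed graphs and every fixed $\varepsilon>0$:*

*(a) The relaxation of [1] has integrality gap at least $3-\varepsilon$, even with unit penalties.*

*(b) Under the UGC, ratio $2-\varepsilon$ is NP-hard, even with unit penalties.*

*(c) Under the UGC, ratio $3-\varepsilon$ is NP-hard for monotone submodular penalties.*

*Proof.* In all three constructions, discarding one more node costs at most 1. Any disagreement can thus be removed at no extra cost, so we consider only solutions without disagreements.

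(a) Let $E_+$ be a triangle-free graph on $n$ nodes with independence number $o(n)$ [12]. Clusters have at most two nodes, and one node from each cluster gives an independent set. So $n-o(n)$ nodes must be discarded. The fractional solution $p\equiv1/3$, $y\equiv0$ costs $n/3$.

(b) Given a graph $H$, attach a new pendant node $v'$ to each vertex $v$, and let the resulting edges form $E_+$. Discarding a vertex cover of $H$ leaves disjoint cliques. Conversely, for each edge $uv$ of $H$, the triangle $\{u',u,v\}$ is inconsistent. Hence $\{v:v\in U\text{ or }v'\in U\}$ is a vertex cover of size at most $|U|$.

(c) Given a 3-uniform hypergraph, create a separate inconsistent triangle for each hyperedge and label its nodes by the vertices of that hyperedge. All pairs between different triangles are negative. Let $c(U)$ be the number of distinct labels in $U$, which is monotone and submodular.

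A solution without disagreements discards a node from every triangle, so its labels form a vertex cover. Conversely, discarding all nodes whose labels lie in a vertex cover leaves disjoint cliques. □

## 6 Open Problems

1. **The approximation threshold.** For additive penalties our bounds are 2 (under the UGC) and 2.93. Is ratio $2+\varepsilon$ achievable?
2. **Stronger relaxations.** Phase I uses constraints on only four nodes. Can larger constraints and longer lists give a substantially better ratio?
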